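# Matrix Safety Constraints with Mixed Relative Degree: An Exact Resolvent Test for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix control barrier functions keep a state-dependent matrix positive semidefinite, and their high-order versions do so when the whole matrix has a single relative degree. When the entries see the input after different numbers of derivatives, however, it has been unclear which constraints can be enforced at all. This paper answers that question for linear systems with unbounded inputs and affine matrix constraints, with no assumption on relative degree, invertibility, or controllability. With the constraint in homogeneous form, the matrix can be kept positive definite from every strictly safe state if and only if, from every such state, all sufficiently short backward Euler steps can make it positive definite on one fixed subspace. This subspace is determined by semidefinite feasibility problems. The same condition is equivalent to the existence of a smooth barrier function, and of a smooth safe feedback, on the entire strictly safe set. As a consequence, enforceability is decidable, and it remains so for polynomial constraints whose strictly safe set is convex. Without convexity it is undecidable, already for diagonal matrices with quadratic entries.

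## I. Introduction

Control barrier functions (CBFs) turn a safety specification into a pointwise condition on the input [1]. Many specifications require a matrix to stay positive definite, as with bounds on a covariance, an information matrix, or a graph Laplacian. Matrix control barrier functions (MCBFs) handle these without differentiating eigenvalues [2]. Gessow, Ong, Ames, and Lopez [3] carried the high-order construction of [4] over to this setting (see also [5]) and introduced a matrix relative degree that guarantees feasibility.

That notion assigns one integer to the entire matrix. If one entry depends on a velocity and another only on a position, the recursion stops at its first step, and the resulting condition is typically infeasible. This *mixed relative degree* case is left open in [3]. Behind it lies a question that is independent of any barrier construction: when can a matrix constraint be maintained from every state that strictly satisfies it?

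Existing results do not settle this question, even for linear systems. Tangency conditions [6], [7], including the complete first-order matrix condition of [8], concern the closed constraint set. They already reject a position bound on a double integrator. The feasibility analysis of [9] concerns particular high-order filters for scalar constraints. Almost invariance [10] captures the effect of large inputs, but for subspaces. The criteria for constrained stabilization and controllability in [11], [12] are explicit mainly when the constrained outputs are right invertible, that is, independently assignable.

In this work, we give an exact answer for linear systems with unbounded inputs.

1. For affine matrix constraints, enforceability is equivalent to a *resolvent barrier condition* on a fixed *critical subspace*. It is also equivalent to the existence of a smooth barrier function on the whole strictly safe set (Theorem 1).
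2. The condition on the full space is always sufficient. It is also necessary for two-sided eigenvalue bounds and for diagonal constraints (Corollary 1), but a $2\times2$ example shows that the subspace cannot be dropped in general.
3. Enforceability is decidable for polynomial matrix constraints with a convex strictly safe set (Corollary 2). It is undecidable for general quadratic constraints (Theorem 3), so no computable notion of relative degree can characterize it in that class.

Without inputs, resolvent criteria for invariance are classical [13], [14]. The proofs also draw on duality for convex processes [15], facial reduction [16], and the gluing of exponential solutions used in nonuniqueness examples for the Cauchy problem [17, Sec. 13.6].

## II. Preliminaries

### A. Notation

The space $\mathbb S^p$ of real symmetric matrices carries the inner product $\langle Z,Y\rangle=\operatorname{tr}(ZY)$. The adjoint of a linear map $H$ is $H^*$. We write $\operatorname{ri}$ for relative interior and $D=d/d\tau$. Throughout, the system is
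$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
with piecewise continuous inputs of arbitrary size. Lie derivatives are taken along $f(x)=Ax$ and the columns $g_j$ of $B$.

### B. Enforceable Constraints

For $H:\mathbb R^n\to\mathbb S^p$, the *strictly safe set* is $\Omega=\{x\mid H(x)\succ0\}$.

**Definition 1.** The constraint $H$ is *enforceable* for (1) if every $x_0\in\Omega$ admits an input whose trajectory remains in $\Omega$ for all $t\ge0$.

This is the property that high-order CBFs deliver for a scalar affine constraint with a relative degree, since large gains cover any given point of $\Omega$.

An affine $H(x)=H_0+H_1(x)$ can be put in *homogeneous form*. Add a state $\gamma$ with $\dot\gamma=0$ and use the linear map $\operatorname{diag}(\gamma H_0+H_1(x),\gamma)$. By scaling, enforceability is unchanged. Until Section VI-B, we take $H$ linear and $\Omega$ nonempty unless stated otherwise.

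### C. Conic Constraints

The proofs are no longer for a general cone, and Corollary 2 uses this generality. Let $\mathcal K$ be a closed, convex, pointed, semialgebraic cone in a Euclidean space $\mathcal Y$. Write $Y\preceq Z$ for $Z-Y\in\mathcal K$. We call $Y$ *positive on* a face $\mathcal F$ of $\mathcal K$ if $\langle Z,Y\rangle>0$ for all $Z\in\mathcal F\setminus\{0\}$. A *conic constraint* is a linear map $H:\mathbb R^n\to\mathcal Y$ with
$$\Omega=\{x\mid H(x)\text{ is positive on }\mathcal K\}\neq\emptyset .$$

For the semidefinite cone, each face consists of the matrices $Z\succeq0$ with range in some subspace $\mathcal V$. Positivity on that face means $V^\top YV\succ0$, where the columns of $V$ are a basis of $\mathcal V$.

For fixed $x\in\Omega$ we have $\langle Z,H(x)\rangle\ge c|Z|$ on $\mathcal K$, with $c>0$. Hence $H^*\mathcal K$ is closed, and the bipolar theorem gives
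$$\Omega^*:=\{q\mid q^\top x\ge0\ \ \forall x\in\Omega\}=H^*\mathcal K. \tag{2}$$

We use the following standard facts from convex analysis [18] and semialgebraic geometry [19].

- If $\pm Y\preceq Y_0\in\mathcal F$, then $Y\in\operatorname{span}\mathcal F$ and $|Y|=O(|Y_0|)$. If $\Pi\in\operatorname{ri}\mathcal F$, then $\pm Y\preceq O(|Y|)\Pi$ on $\operatorname{span}\mathcal F$.
- The smallest face containing a convex cone $\mathcal J\subseteq\mathcal K$ is $\{Y\mid 0\preceq Y\preceq Y_0\text{ for some }Y_0\in\mathcal J\}$. Its relative interior meets $\mathcal J$.
- First-order formulas over the reals define semialgebraic sets, and first-order sentences with rational coefficients are decidable. Semialgebraic families of nonempty sets have semialgebraic selections.
- For large $s$, a semialgebraic function of $s$ is given by a convergent Puiseux series. In particular, it is eventually constant or strictly monotone, and it is eventually zero or comparable to a power of $s$.

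## III. The Resolvent Barrier Condition

### A. Relative Degree Revisited

For large $s$, let $R_s=(I-A/s)^{-1}$. Up to a scaling of $u$, the point $R_s(x+Bu)$ is the result of a backward Euler step of length $1/s$. The Neumann series gives
$$H(R_s(x+Bu))=\sum_{k\ge0}s^{-k}\Big(L_f^kH(x)+\sum_{j=1}^m L_{g_j}L_f^kH\,u_j\Big).$$
A scalar constraint has a relative degree exactly when $u$ appears in this series, and then $u$ can make the sum positive. For a matrix constraint, each entry meets the input at its own order in $1/s$. Positivity of the sum is therefore a linear matrix inequality in $u$ that makes sense for any mixture of relative degrees.

The obstructions to this inequality are *modes at $s$*, by which we mean pairs $(q,Z)$ with
$$(sI-A^\top)q=H^*Z,\qquad B^\top q=0. \tag{3}$$
For a mode, $\langle Z,H(R_s(x+Bu))\rangle=s\,q^\top x$ regardless of $u$.

### B. The Critical Subspace

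Some modes with $Z\succeq0$ do not obstruct safety. The relevant directions are those carried by modes that persist as $s$ varies.

**Definition 2.** For $s,\beta>0$, an *$(s,\beta)$-chain* is a list $(q_k,Y_k)_{k=0}^n$ such that, with $q_{-1}=0$,
$$(sI-A^\top)q_k+\beta q_{k-1}=H^*Y_k,\qquad B^\top q_k=0,\qquad \pm Y_k\preceq Y_0 \tag{4}$$
for $k=0,\dots,n$. Let $\mathcal F(s,\beta)$ be the smallest face containing $Y_0$ for every such chain. In the matrix case, $\mathcal V(s,\beta)$ denotes the corresponding subspace, which is the largest range of a feasible $Y_0$.

The equations say that $\sum_k(q_k,Y_k)\xi^k$ is a mode at $s+\beta\xi$, up to order $n$ in $\xi$.

### C. Main Result

**Theorem 1.** *Consider (1) with a linear map $H:\mathbb R^n\to\mathbb S^p$ such that $\Omega\ne\emptyset$. There is a subspace $\mathcal V\subseteq\mathbb R^p$, called the critical subspace, such that $\mathcal V(s,\Lambda\sqrt s)=\mathcal V$ for all large $\Lambda$ and all $s\ge s_0(\Lambda)$. Let the columns of $V$ be a basis of $\mathcal V$. The following are equivalent.*

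1. *The constraint $H$ is enforceable.*
2. *There is $s_1$ such that, for every $s\ge s_1$ and $x\in\Omega$, some $u\in\mathbb R^m$ satisfies*
$$V^\top H\big(R_s(x+Bu)\big)V\succ0. \tag{5}$$
3. *There is a smooth $h:\Omega\to(0,1]$, with $\{h\ge c\}$ compact for every $c>0$, such that each $x\in\Omega$ admits $u$ with $\dot h(x,u)>-h(x)$.*
4. *There is a smooth feedback on $\Omega$ under which every solution starting in $\Omega$ exists and remains in $\Omega$ for all $t\ge0$.*

*The same holds for conic constraints, with the eventual value $\mathcal F$ of $\mathcal F(s,\Lambda\sqrt s)$ in place of $\mathcal V$, and positivity on $\mathcal F$ in place of (5).*

Condition (5) is vacuous when $\mathcal V=\{0\}$. As in [3], control authority is required only on a subspace. Here the subspace is independent of the state and of any gains.

**Corollary 1.** *Let $H$ be affine with $\Omega\neq\emptyset$. Then $H$ is enforceable if, for all large $s$,*
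$$\forall x\in\Omega\ \ \exists u\in\mathbb R^m:\qquad H\big(R_s(x+Bu)\big)\succ0. \tag{6}$$
*Conversely, an enforceable $H$ satisfies (6) for all large $s$ in either of the following cases:*

*(a) There is $\omega$ such that every $x_0\in\Omega$ has a safe trajectory with $H(x(t))=O(e^{\omega t})$. This covers every enforceable $H$ that is bounded on $\Omega$, as with two-sided eigenvalue bounds.*

*(b) The matrix $H$ is diagonal.*

**Corollary 2.** *There is an algorithm that decides enforceability, given rational $A,B$ and a polynomial matrix $H$ with rational coefficients for which $\Omega$ is convex.*

## IV. Adjoint Arcs

We first identify the critical subspace in the time domain. To allow an induction, consider the more general equation
$$E\dot q=Gq+CZ,\qquad q\in\mathbb R^n,\quad Z\in\mathcal Y, \tag{7}$$
where $E,G,C$ are linear maps into a common finite-dimensional space. It includes the adjoint system
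$$\dot q=A^\top q+H^*Z,\qquad B^\top q=0. \tag{8}$$

An *arc* is a smooth solution of (7) on $(-\infty,T]$, with $T>0$, or on $\mathbb R$, that vanishes for $\tau\le0$ and has $Z(\tau)\in\mathcal K$ throughout. Chains for (7) are defined by
$$(sE-G)q_k+\beta Eq_{k-1}=CY_k,\qquad \pm Y_k\preceq Y_0 .$$

*Rescaling by $\theta\in(0,1]$* means multiplying the $k$th term of a chain by $\theta^k$. This replaces $\beta$ by $\theta\beta$ and gives $\pm Y_k\preceq\theta Y_0$ for $k\ge1$. In particular, $\mathcal F(s,\beta)$ decreases with $\beta$.

**Theorem 2.** *For (7), there is a face $\mathcal F$ of $\mathcal K$ such that:*

*(a) $\mathcal F(s,\Lambda\sqrt s)=\mathcal F$ for all large $\Lambda$ and all $s\ge s_0(\Lambda)$;*

*(b) some arc has $Z(\tau)\in\operatorname{ri}\mathcal F$ for all $\tau\in(0,T]$;*

*(c) every arc has $Z(\tau)\in\mathcal F$ for all $\tau$.*

The scale $\sqrt s$ comes from the following concentration property.

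**Lemma 1.** *Let $g\ge0$ be continuous and not identically zero on $[0,T]$. Put $\hat g(s)=\int_0^Te^{-s\tau}g\,d\tau$, and let $\mathbb P_s$ have density $e^{-s\tau}g/\hat g(s)$. For all $\Lambda,N>0$, there are arbitrarily large $s$ for which some $t\in[0,T]$ satisfies*
$$\mathbb P_s\big(|\tau-t|>1/(\Lambda\sqrt s)\big)\le2s^{-N}.$$

*Proof.* The mean $\bar\tau(s)=-(\log\hat g)'(s)$ is nonincreasing and lies in $[0,T]$. For $L>0$,
$$\mathbb E_s e^{\pm L\tau}=\hat g(s\mp L)/\hat g(s)\le e^{\pm L\bar\tau(s\mp L)}.$$
By Markov's inequality, each of the events $\tau>\bar\tau(s-L)+\delta$ and $\tau<\bar\tau(s+L)-\delta$ has probability at most $e^{-L\delta}$.

Take $S=2^j$, $\delta=1/(2\Lambda\sqrt{2S})$, and $L=N\log(2S)/\delta$. For large $j$, the interval $[S,2S]$ contains at least $S/(4L)$ disjoint intervals $(s-L,s+L)$. If $\bar\tau$ drops by more than $\delta$ on each, its drop on $[S,2S]$ exceeds
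$$\frac{S\delta}{4L}=\frac1{32\Lambda^2N\log(2S)} .$$
These numbers are not summable in $j$. Hence, for infinitely many $j$, one of the intervals has a drop of at most $\delta$. Its center $s$ and $t=\bar\tau(s)$ satisfy the claim. ∎

### A. Proof of Theorem 2(a)

For fixed $\Lambda$, the integer $\dim\mathcal F(s,\Lambda\sqrt s)$ is semialgebraic in $s$, so it is eventually constant. Its eventual value is nonincreasing in $\Lambda$, and hence constant for $\Lambda\ge\Lambda_0$. The threshold in $s$ is semialgebraic in $\Lambda$, so it is bounded by a power of $\Lambda$ for large $\Lambda$. Nested faces of equal dimension coincide. Thus there is a rational $\epsilon\in(0,1/4)$ such that, for large $s$,
$$\mathcal F(s,s^{1/2+3\epsilon})=\mathcal F(s,\Lambda_0\sqrt s)=:\mathcal F_s .$$
It remains to show that $\mathcal F_s$ is eventually constant.

Fix a large $s$ and put $\beta=s^{1/2+2\epsilon}$. Rescaling gives an $(s,\beta)$-chain with $Y_0\in\operatorname{ri}\mathcal F_s$ and $\pm Y_k\preceq s^{-\epsilon}Y_0$ for $k\ge1$. The $n+1$ vectors $q_k$ satisfy a nontrivial relation $\sum_{j=0}^n c_jq_{n-j}=0$. Normalize $c(\xi)=\sum c_j\xi^j$ so that $\max_{[0,1]}|c|=\max_{[0,1]}c=1$. Its coefficients are then bounded in terms of $n$.

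Let $\tilde q,\tilde Y$ be the truncations to degree $n$ of $c(\xi)\sum q_k\xi^k$ and $c(\xi)\sum Y_k\xi^k$. Then
$$((s+\beta\xi)E-G)\tilde q(\xi)=C\tilde Y(\xi)$$
holds exactly. Indeed, it holds modulo $\xi^{n+1}$, and the coefficient of $\xi^n$ in $\tilde q$ is zero. Moreover, the coefficients of $\tilde Y-cY_0$ lie between $\pm O(s^{-\epsilon})Y_0$.

Choose any $\xi_0\in[0,1]$ with $c(\xi_0)\ge1/2$, and re-expand in $\lambda=s+\beta\xi$ about $\sigma=s+\beta\xi_0\in[s,2s]$. We obtain polynomials $Q,X$ of degree at most $n$ with
$$(\lambda E-G)Q(\lambda)=CX(\lambda),\qquad X(\lambda)=\sum_{k=0}^nX_k\Big(\frac{\lambda-\sigma}{\sigma^{1/2+2\epsilon}}\Big)^k,\qquad \pm X_k\preceq MX_0. \tag{9}$$
Here $M\ge1$ depends only on $n$, and $\frac14Y_0\preceq X_0\preceq2Y_0$, so $X_0\in\operatorname{ri}\mathcal F_s$.

Rescaling the coefficients by $1/M$ gives a chain at $\sigma$ of width $\sigma^{1/2+2\epsilon}/M\ge\Lambda_0\sqrt\sigma$. Hence $\mathcal F_s\subseteq\mathcal F_\sigma$, and equality follows by dimension. This holds for a whole interval of $\sigma$. The entries of the orthogonal projector onto $\operatorname{span}\mathcal F_\sigma$ are thus semialgebraic functions that are constant on intervals arbitrarily far out. They are eventually constant, which proves (a). ∎

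### B. Proof of Theorem 2(b)

If $\mathcal F=\{0\}$, take the zero arc. Otherwise fix $\Pi\in\operatorname{ri}\mathcal F$. The set of $\sigma$ for which (9) has a solution with $X_0\in\operatorname{ri}\mathcal F$ and $|X_0|=1$ is semialgebraic and unbounded, so it contains all large $\sigma$. Select solutions $Q^\sigma,X^\sigma$ semialgebraically. Their coefficients grow at most polynomially in $\sigma$, and $X_0^\sigma\succeq\sigma^{-L}\Pi$ for some $L$.

We glue these solutions along a growth rate that is infinite at time zero. Put
$$w(\tau)=\tau^{-1/\epsilon},\qquad \phi(\tau)=\exp\Big(-\int_\tau^1w\Big).$$
Starting from a small $\tau_1>0$, define $\sigma_i=w(\tau_i)$ and $\tau_{i+1}=\tau_i-\sigma_i^{-1/2}$, so that $\tau_i\downarrow0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and supported in $[-2,2]$. For an integer $N$ with $(N-n)\epsilon/2>L$, set
$$\chi_i(\tau)=\chi\big(\sqrt{\sigma_i}(\tau-\tau_i)\big),\qquad \varphi_i=\chi_i^N\phi .$$

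On the support of $\chi_i$ we have
$$w/\sigma_i\in[1/2,2],\qquad w-\sigma_i=O(\sigma_i^{1/2+\epsilon}),\qquad D^jw=O(\sigma_i^{1+j\epsilon}).$$
Each $\tau\in(0,\tau_1]$ therefore lies in a bounded number of these supports, and it has $\chi_i(\tau)=1$ for some $i$. Since $(D-\sigma_i)^k\varphi_i=\phi\,(D+w-\sigma_i)^k\chi_i^N$, the Leibniz rule gives
$$\sigma_i^{-k(1/2+2\epsilon)}(D-\sigma_i)^k\varphi_i=O\big(\sigma_i^{-k\epsilon}\chi_i^{N-k}\phi\big),\qquad 0\le k\le n. \tag{10}$$

Define
$$(q,Z)=\sum_i\big(Q^{\sigma_i}(D)\varphi_i,\;X^{\sigma_i}(D)\varphi_i\big).$$
By (9), this solves (7), with $Z\in\operatorname{span}\mathcal F$. Each of its derivatives is bounded by $\phi$ times a power of $w$, so it extends smoothly by zero to $\tau\le0$.

Consider the $i$th term of $Z$ for large $i$. Where $\chi_i\ge\sigma_i^{-\epsilon/2}$, (9) and (10) show that it is at least $\frac12\varphi_iX_0^{\sigma_i}$. Elsewhere it is at least $-O(\sigma_i^{-(N-n)\epsilon/2})\phi\,\Pi$. Summing, for some $c>0$,
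$$Z\succeq\big(c\,w^{-L}-O(w^{-(N-n)\epsilon/2})\big)\phi\,\Pi .$$
The coefficient is positive for small $\tau>0$, which proves (b). ∎

### C. Proof of Theorem 2(c)

We use induction on $\dim\mathcal Y$, the case of dimension zero being trivial. Given an arc on $(-\infty,T]$, let $\bar Z=\int_0^TZ\,d\tau$. The smallest face $\mathcal G$ containing $\bar Z$ contains the integral of $Z$ over each subinterval, and hence every $Z(\tau)$.

If $\bar Z\notin\operatorname{int}\mathcal K$, apply the induction hypothesis to the cone $\mathcal G$ in the proper subspace $\operatorname{span}\mathcal G$. Its chains are also chains for $\mathcal K$, so the claim follows. We may thus assume $\bar Z\in\operatorname{int}\mathcal K$, and we must prove $\mathcal F=\mathcal K$.

*Step 1: $\mathcal F\ne\{0\}$.* Fix $\Lambda$ and put $\beta=\Lambda\sqrt s$. Let $\ell$ be a linear functional that is positive on $\mathcal K\setminus\{0\}$. Define $\Delta(s)$ as the minimum of
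$$\sum_k\big|(sE-G)q_k+\beta Eq_{k-1}-CY_k\big|^2+\sum_{k,\pm}\operatorname{dist}(Y_0\pm Y_k,\mathcal K)$$
over all lists with $Y_0\in\mathcal K$ and $\ell(Y_0)=1$. The minimum is attained, because minimizing over the $q_k$ is a least squares problem and pointedness makes the second sum coercive in the $Y_k$. The function $\Delta$ is semialgebraic.

Apply Lemma 1 to $g=\ell(Z)$, and for the resulting $s,t$ set
$$(q_k,Y_k)=\frac1{\hat g(s)}\int_0^T\frac{(\beta(t-\tau))^k}{k!}e^{-s\tau}(q,Z)(\tau)\,d\tau .$$
Then $Y_0\in\mathcal K$ and $\ell(Y_0)=1$. Integration by parts gives the chain equations, up to boundary terms of size $O(\beta^ne^{-sT}/\hat g(s))$. These are exponentially small, since $\hat g(s)\ge ce^{-sT'}$ for some $T'<T$.

The times with $|\tau-t|\le1/\beta$ contribute an element of $\mathcal K$ to $Y_0\pm Y_k$. The other times contribute $O(s^{n/2-N})$, because $|Z|=O(g)$. Thus, for every $N$, we have $\Delta(s)=O(s^{n/2-N})$ along a sequence $s\to\infty$. Semialgebraicity forces $\Delta(s)=0$ for all large $s$. Hence $\mathcal F\ne\{0\}$.

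*Step 2: $\mathcal F=\mathcal K$.* Let $\mathcal T$ be the closure of $\mathcal K+\operatorname{span}\mathcal F$, and let $\mathcal L=\mathcal T\cap(-\mathcal T)$. By Step 1, $\mathcal L\ne\{0\}$. Equation (7) modulo $C\mathcal L$ is an equation of the same form for $Z$ modulo $\mathcal L$, with the closed pointed semialgebraic cone $\mathcal T/\mathcal L$.

The given arc projects to an arc whose integral is interior to $\mathcal T/\mathcal L$. By induction, the face associated with the quotient equation is the whole cone. Take $\Lambda$ and then $s$ large. Choose a quotient $(s,2\beta)$-chain with interior leading term, rescale it by $1/2$, and lift it. Each $Y_k$ occurs in only one chain equation, so the lifts can be chosen to satisfy the original equations. They obey
$$Y_0\pm Y_k\in\operatorname{int}\mathcal T=\operatorname{int}\mathcal K+\operatorname{span}\mathcal F,\qquad k\ge1.$$

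By (a) and rescaling, the original equation has an $(s,\beta)$-chain with $X_0\pm X_k\in\operatorname{ri}\mathcal F$ for $k\ge1$. Adding a large multiple of it to the lifted list moves every $Y_0\pm Y_k$, $k\geq 1$, into $\operatorname{int}\mathcal K$. The sum is a chain with interior leading term, so $\mathcal F=\mathcal K$. ∎

## V. From Adjoint Arcs to Safety

From now on, arcs and $\mathcal F$ refer to the adjoint system (8). Theorem 2(a) gives the first assertion of Theorem 1.

### A. Duality

**Lemma 2.** *The constraint is enforceable if and only if every arc satisfies $q(\tau)\in\Omega^*$ for all $\tau$.*

*Proof.* For any smooth solution of (8) vanishing for $\tau\le0$ and any trajectory of (1), differentiating $q(\tau)^\top x(T-\tau)$ gives
$$q(T)^\top x(0)=\int_0^T\langle Z(\tau),H(x(T-\tau))\rangle\,d\tau. \tag{11}$$
This proves necessity.

For sufficiency, it is enough to keep each $x_0\in\Omega$ safe on $[0,1]$ and then concatenate. Suppose no continuous input does so. In $C([0,1],\mathcal Y)$, separate the affine set of functions $H(x(1-\cdot))$ from the open cone of functions that are everywhere positive on $\mathcal K$. This yields a nonzero $\mathcal K$-valued measure $\mu$ such that, for every continuous input,
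$$0\ge\int\langle H(x(1-\tau)),d\mu(\tau)\rangle=q(1)^\top x_0+\int_0^1q(1-t)^\top Bu(t)\,dt,$$
where $q(\tau)=\int_{[0,\tau]}e^{A^\top(\tau-r)}H^*d\mu(r)$. Therefore $B^\top q=0$ almost everywhere and $q(1)^\top x_0\le0$.

Convolving $(q,\mu)$ with a smooth probability density supported in $[0,\delta]$ gives an arc on $(-\infty,1]$. Letting $\delta\to0$ shows that the left limits of $q$ lie in $\Omega^*$. Its jumps also lie in $\Omega^*$, so $q$ does. Since $x_0$ is interior to $\Omega$, the function $y=x_0^\top q$ satisfies $y\ge c|q|$. Hence, for some $L$,
$$dy\ge-Ly\,d\tau+\langle H(x_0),d\mu\rangle .$$
Integrating gives $y(1)>0$, a contradiction. ∎

**Lemma 3.** *Let $\mathcal G$ be a face of $\mathcal K$ and let $s>\|A\|$. Every $x\in\Omega$ admits $u$ with $H(R_s(x+Bu))$ positive on $\mathcal G$ if and only if every mode at $s$ with $Z\in\mathcal G$ has $q\in\Omega^*$.*

*Proof.* By separation, no such $u$ exists at $x$ exactly when some $Z\in\mathcal G\setminus\{0\}$ satisfies $q^\top(x+Bu)\le0$ for all $u$, where $q=(sI-A^\top)^{-1}H^*Z$. This says that $(q,Z)$ is a mode with $q^\top x\le0$. Here $q\ne0$, because $\Omega\ne\emptyset$. A nonzero vector lies in $\Omega^*$ exactly when it is strictly positive on the open set $\Omega$. ∎

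### B. Modifying Arcs

An arc need not extend to all times, so it may have no Laplace transform. The next two lemmas remove this difficulty.

**Lemma 4.** *Fix a subspace $\mathcal W\subseteq\mathcal Y$ and times $a<b$. Consider smooth solutions of (8) with $Z\in\mathcal W$ and no sign condition.*

*(i) A solution on $(-\infty,b]$ vanishing for $\tau\le0$ agrees on $(-\infty,a]$ with a solution on $\mathbb R$ vanishing for $\tau\ge b$.*

*(ii) For all large $s$ and every mode $(q,Z)$ at $s$ with $Z\in\mathcal W$, some solution vanishes for $\tau\le a$ and equals $e^{s\tau}(q,Z)$ for $\tau\ge b$.*

*Proof.* By the Smith form [20], there is a change of variables $\varphi=U(D)(q,Z)$, with $U$ and $U^{-1}$ polynomial, that decouples the system. Some coordinates obey $d_i(D)\varphi_i=0$ with $d_i\neq0$, and the rest are free. The constrained coordinates vanish in case (i). They also vanish in case (ii) once $s$ exceeds all real roots of the $d_i$. Multiply the free coordinates by a smooth cutoff and transform back. ∎

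**Lemma 5.** *Fix $\Pi\in\operatorname{ri}\mathcal F$. For every small $\delta>0$, there is an exponentially bounded arc $(q^\delta,Z^\delta)$ on $\mathbb R$ with $Z^\delta(\tau)\succeq\Pi$ for $\tau\ge\delta$.*

*Proof.* Take the arc of Theorem 2(b). Cut it off between $2\delta$ and $3\delta$ using Lemma 4(i) with $\mathcal W=\operatorname{span}\mathcal F$, and call the result $(q,Z)$. Consider $\sum_{k\ge0}\lambda^k(q,Z)(\tau-k\delta)$.

On $[0,\delta]$, its second component lies in $\mathcal F$. On $[(k+1)\delta,(k+2)\delta]$, only the terms $k-1$, $k$, and $k+1$ contribute. They are bounded below by $-c'\lambda^{k-1}\Pi$, $c\lambda^k\Pi$, and $0$, with $c,c'>0$ independent of $k$ and $\lambda$. Choose $\lambda\ge\max\{1,2c'/c\}$ and multiply the sum by $2/c$. ∎

### C. Proof of Theorem 1

**1) implies 2).** Fix a small $\delta$. Take $s$ large enough for Lemma 4(ii) with $\mathcal W=\operatorname{span}\mathcal F$, and larger than the growth rate of $q^\delta$. Let $(q,Z)$ be a mode at $s$ with $Z\in\mathcal F$.

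Switch on $e^{s\tau}(q,Z)$ between $\delta$ and $2\delta$, and add $\lambda(q^\delta,Z^\delta)$. For large $\lambda$ the sum is an arc. Lemma 2 gives
$$e^{s\tau}q+\lambda q^\delta(\tau)\in\Omega^*,\qquad \tau\ge2\delta .$$
Dividing by $e^{s\tau}$ and letting $\tau\to\infty$ shows $q\in\Omega^*$. Lemma 3 now gives 2).

**2) implies 1).** We first claim that, for large $s$,
$$\text{every mode at }s\text{ with }Z\in\mathcal F\text{ has }q\in H^*\mathcal F. \tag{12}$$
By Lemma 3 and (2), $q=H^*Z_0$ for some $Z_0\in\mathcal K$. Let $\varphi$ be smooth, nondecreasing, nonconstant, and zero for $\tau\le0$. Then $e^{s\tau}(\varphi q,\ \varphi Z+\dot\varphi Z_0)$ is an arc. Theorem 2(c) and the face property give $Z_0\in\mathcal F$, proving (12).

Now take any arc on $(-\infty,T]$ and any $t\in(0,T)$. By Theorem 2(c), its second component lies in $\mathcal F$. For small $\delta$, cut it off between $t+\delta$ and $t+2\delta$ within $\operatorname{span}\mathcal F$, and add a large multiple of $(q^\delta,Z^\delta)(\cdot-t)$. This produces an exponentially bounded arc $(q,Z)$ on $\mathbb R$ with the same value $q(t)$.

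For large $s$, define
$$(q_k,Z_k)=\int_0^\infty\frac{s^{k+1}\tau^k}{k!}e^{-s\tau}(q,Z)(\tau)\,d\tau,\qquad q_{-1}=0 .$$
Integration by parts gives
$$(sI-A^\top)q_k=sq_{k-1}+H^*Z_k,\qquad B^\top q_k=0,\qquad Z_k\in\mathcal F .$$
By (12) and induction, $q_k\in H^*\mathcal F\subseteq\Omega^*$ for every $k$.

Take $s=k/t$ and let $k\to\infty$. The kernels are gamma densities concentrating at $t$, and $q$ is continuous and exponentially bounded. Thus $q_k\to q(t)$, which is the Post–Widder formula [21]. Hence $q(t)\in\Omega^*$. The endpoint $T$ follows by continuity, and Lemma 2 gives 1).

**1) implies 3).** Let $X\subset\Omega$ be compact. We construct a smooth $\eta:\mathbb R^n\to[0,1]$ that vanishes near $X$, equals one outside a compact subset of $\Omega$, and satisfies
$$\forall x\ \ \exists u:\qquad\nabla\eta(x)^\top(Ax+Bu)\le2. \tag{13}$$

Choose finitely many safe trajectories $x_j$ whose initial points have $X$ in their convex hull. Let $\rho$ bound their inputs on $[0,1]$. For $t\in[0,1]$, set
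$$P_t=\operatorname{conv}\bigcup_jx_j([0,t]),\qquad\Phi(t,x)=e^{-Lt}\operatorname{dist}(x,P_t)^2,\qquad L=2\|A\|+1 .$$
The compact sets $P_t\subset\Omega$ increase and are Lipschitz in $t$. Hence $\Phi(\cdot,x)$ is Lipschitz, with $\partial_t\Phi\le-\Phi$ almost everywhere, and $\nabla_x\Phi$ is jointly continuous.

The projection $y$ of $x$ onto $P_t$ is a convex combination of points on the trajectories. Advancing all these points by a time $r$ gives a point of $P_{t+r}$. Its initial velocity is $Ay+Bu$ for some $|u|\le\rho$. For almost every $t$, therefore,
$$\partial_t\operatorname{dist}(x,P_t)^2\le-2(x-y)^\top(Ay+Bu),$$
and consequently
$$\partial_t\Phi+\min_{|u|\le\rho}\nabla_x\Phi^\top(Ax+Bu)\le-\Phi. \tag{14}$$

Choose $\varepsilon>0$ so that the compact set $X'=\{\operatorname{dist}(\cdot,P_1)^2\le\varepsilon e^{L+1}\}$ lies in $\Omega$. For $\delta\in(0,1)$, let $\psi$ be smooth and nondecreasing, zero below $\varepsilon$, and one above $\varepsilon e^\delta$. The $C^1$ function
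$$\eta_0(x)=\int_0^1\psi(\Phi(t,x))\,dt$$
vanishes near $X$ and equals one outside $X'$.

For $x\in X'$, the times with $\Phi(t,x)\in[\varepsilon,\varepsilon e^\delta]$ form an interval of length at most $\delta$. Let $u$ attain the minimum in (14) at one of these times, or let $u=0$ if there are none. If $\delta$ is small, uniformly in $x\in X'$, this $u$ attains the minimum to within $\varepsilon$ on the whole interval. Then (14) gives
$$\nabla\eta_0(x)^\top(Ax+Bu)\le-\int_0^1\psi'(\Phi)\,\partial_t\Phi\,dt\le1 .$$
A sufficiently fine mollification $\eta$ of $\eta_0$ has the required properties.

Now choose inductively compact sets $X_1\subset X_2\subset\cdots$ in $\Omega$ whose interiors cover $\Omega$, with associated functions $\eta_i$, such that $\{\eta_i<1\}\subseteq X_{i+1}$. The sum $W=\sum_i\eta_i$ is locally finite on $\Omega$ and is at least $i$ outside $X_{i+1}$. At each point, at most one term has nonzero gradient. By (13), $h=e^{-W/3}$ satisfies 3).

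**3) implies 4), and 4) implies 1).** As in [22], a partition of unity combines locally constant inputs into a smooth feedback with $\dot h>-h$. On any interval $[0,T]$, a closed-loop solution stays in the compact set $\{h\ge e^{-T}h(x_0)\}\subset\Omega$. This gives 4), from which 1) is immediate. ∎

### D. Proofs of the Corollaries

*Proof of Corollary 1.* In homogeneous form, (6) is positivity on all of $\mathcal K$, which implies (5). For the converse, by Lemma 3 it suffices to show that every mode at large $s$ with $Z\in\mathcal K$ has $q\in\Omega^*$.

In case (a), we may take $\omega\ge0$ and $s>\omega$. Along a safe trajectory,
$$\frac d{dt}\big(e^{-st}q^\top x\big)=-e^{-st}\langle Z,H(x)\rangle\le0 .$$
Lemma 4(ii) with $\mathcal W=\mathcal Y$, together with (11), bounds $|q^\top x(t)|$ by a constant times $\max_{[t,t+1]}|H(x)|=O(e^{\omega t})$. Hence $e^{-st}q^\top x(t)\to0$, and $q^\top x_0\ge0$.

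In case (b), use the nonnegative orthant as $\mathcal K$. Select semialgebraically a mode $(q(s),Z(s))$ with $Z(s)\ge0$ of largest support. For large $s$, Puiseux expansions give $|Z_i^{(k)}(s)|=O(s^{-k})Z_i(s)$ for each entry. The Taylor coefficients of $\xi\mapsto(q,Z)(s+\Lambda\sqrt s\,\xi)$ therefore form a chain. Thus every nonnegative mode at large $s$ has $Z\in\mathcal F$, and Theorem 1 and Lemma 3 apply. ∎

*Proof of Corollary 2.* Emptiness of $\Omega$ is decidable, so assume $\Omega\ne\emptyset$. Add a constant state and replace $\Omega$ by the open convex cone $\{(\gamma x,\gamma)\mid x\in\Omega,\ \gamma>0\}$. This is a conic constraint, with the identity map and with $\mathcal K$ the dual cone.

For every $\Lambda>0$, the face $\mathcal F(s,\Lambda\sqrt s)$ eventually contains $\mathcal F$, and for large $\Lambda$ it eventually equals $\mathcal F$. By Theorem 1 and Lemma 3, enforceability is equivalent to the following statement: there exist $\Lambda,s_1>0$ such that, for all $s\ge s_1$, every mode at $s$ with $Z\in\mathcal F(s,\Lambda\sqrt s)$ has $q\in\Omega^*$. This is a first-order sentence over the reals. ∎

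## VI. An Example and the Role of Convexity

### A. A Constraint with Mixed Relative Degree

For $\kappa>0$, consider
$$\dot y=z+2\kappa v-y,\quad\dot z=-w,\quad\dot v=u_1,\quad\dot w=u_2,\qquad H=\begin{bmatrix}y&v\\v&w\end{bmatrix}.$$
The entries $y,v,w$ have relative degrees $2,1,1$ for every $\kappa$. The recursion of [3] stops at $\Psi_1=H$. At $y=v=0$, $w=1$, $z<0$, the zero eigenvalue decreases for every input. So $H$ is never a high-order MCBF, even with optimal decay.

The modes at $s$ are the multiples of
$$q^\top x=sy+z,\qquad Z(s)=\begin{bmatrix}s^2+s&-\kappa s\\-\kappa s&1\end{bmatrix}.$$
Here $q\notin\Omega^*$ and $\det Z(s)=(1-\kappa^2)s^2+s$. There are three regimes.

*Case $\kappa>1$.* The matrix $Z(s)$ is indefinite for large $s$. Thus (6) holds, and $H$ is enforceable.

*Case $\kappa<1$.* The matrix $Z(s)$ is comparable to $\operatorname{diag}(s^2,1)$, and its Taylor coefficients form chains whenever $\beta=o(s)$. Thus $\mathcal V=\mathbb R^2$, condition (5) fails, and $H$ is not enforceable.

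*Case $\kappa=1$.* We have $Z(s)\succ0$, so (6) fails. However,
$$\begin{bmatrix}1&s\\0&1\end{bmatrix}Z(s+\beta\xi)\begin{bmatrix}1&0\\s&1\end{bmatrix}=\begin{bmatrix}s+\beta\xi+\beta^2\xi^2&-\beta\xi\\-\beta\xi&1\end{bmatrix}.$$
In these coordinates, every chain has $Y_0=c\operatorname{diag}(s,1)$, and $Y_1$ has off-diagonal entry $-c\beta$. If $\beta>\sqrt s$, then $\pm Y_1\preceq Y_0$ forces $c=0$. Hence $\mathcal V=\{0\}$, and $H$ is enforceable. For $\beta\le\sqrt s/2$ and large $s$, the displayed coefficients do form a chain. Using widths $o(\sqrt s)$ in Theorem 1 would therefore give the wrong answer.

The threshold can be checked directly. With $r=-z/y$,
$$\dot r=\frac{\det H}{y^2}+\Big(\frac vy-\kappa r\Big)^2+(1-\kappa^2)r^2+r .$$
For $\kappa<1$, any safe motion with $r(0)>0$ would send $r$ to infinity in finite time. For $\kappa=1$, the choice $v=-z$ and $\det H=y^2$ gives $\dot r=1+r$, which has global solutions.

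### B. Quadratic Constraints

The next result shows that convexity cannot be dropped from Corollary 2. The reduction is in the spirit of [23], [24], where radial growth is governed by averages along an angular flow. In [24], Diophantine solvability is encoded in a Fourier coefficient.

**Theorem 3.** *Enforceability is undecidable for rational linear systems and diagonal $H$ whose entries are rational polynomials of degree at most two.*

*Proof.* No algorithm decides whether a finite system $Q_l(\omega)=0$ of integer polynomial equations of degree at most two has a solution in $\mathbb N^k$, where $\mathbb N=\{0,1,\dots\}$ [25]. Given such a system, put $\omega_0=1$ and introduce the following states.

- The *slow* states are constants $\omega\in\mathbb R^k$ and $\delta\in\mathbb R$, together with $z_0,\dots,z_k\in\mathbb C$ and $\rho\in\mathbb R$. They obey $\dot z_j=v_j$ and $\dot\rho=\nu$.
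- The *fast* states $v_j,\zeta\in\mathbb C$ and $w_j,b,\nu\in\mathbb R$ are integrators with independent inputs.

Write $|z|_\infty=\max\{|\operatorname{Re}z|,|\operatorname{Im}z|\}$, and let $\Omega$ be given by
$$\begin{gathered}
|Q_l(\omega)|<1,\qquad\rho>0,\qquad|z_j|^2<1,\qquad|w_j-\rho\omega_j|<1,\qquad|v_j-iw_jz_j|_\infty<1,\\
\Big|\zeta(1-z_0)-\sum_{j=1}^k\bar z_j\Big|_\infty<\delta,\qquad b>\rho\big(\operatorname{Re}\zeta-k+\tfrac12\big),\qquad\nu>\rho b .
\end{gathered}$$
These are finitely many strict inequalities of degree at most two, each affine in the fast states. Define
$$a(z)=\operatorname{Re}\sum_{j=1}^k\frac{\bar z_j}{1-z_0}-k+\frac12 .$$
Along the rotation $z_j\mapsto e^{i\omega_j\tau}z_j$, the geometric series shows that $\bar z_j/(1-z_0)$ has mean $\bar z_jz_0^{\omega_j}$ if $\omega_j\in\mathbb N$, and mean zero otherwise. Below, $\tau=\int_0^t\rho\,dt'$.

Suppose the equations have no solution. At each point of $\Omega$, some $\omega_j$ then lies outside $\mathbb N$, so the mean of $a$ is at most $-1/2$. The values
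$$w_j=\rho\omega_j,\quad v_j=i\rho\omega_jz_j,\quad\zeta=\frac{\sum_{j\ge1}\bar z_j}{1-z_0},\quad b=\rho\big(a+\tfrac18\big),\quad\nu=\rho^2\big(a+\tfrac14\big)$$
are admissible for the fast states. Since $\Omega$ is open and its fibers over the slow states are convex, a sufficiently quick linear interpolation reaches these values safely. Track them thereafter. Then $z$ rotates and $d\log\rho/d\tau=a+1/4$, so $\rho$ stays positive and bounded above. Hence $t=\int d\tau/\rho\to\infty$, and the constraint is enforceable.

Suppose instead that $\omega\in\mathbb N^k$ is a solution. Start with all $z_j=r<1$, with $r$ so close to one that the periodic function $a_*(\tau)=a((re^{i\omega_j\tau})_j)$ has mean at least $2/5$. Along any safe trajectory, $|\dot z_j-i\rho\omega_jz_j|\le3$, so $|z_j-re^{i\omega_j\tau}|\le3t$. For small $t_0,\delta>0$, chosen independently of $\rho(0)$, it follows that
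$$\frac{d\log\rho}{d\tau}>\operatorname{Re}\zeta-k+\frac12\ge a_*(\tau)-\frac15,\qquad t\le t_0 .$$
Thus $\rho\ge c\rho(0)e^{\tau/5}$, with $c>0$ independent of $\rho(0)$. This gives $t_0=\int d\tau/\rho\le5/(c\rho(0))$, which is impossible for large $\rho(0)$. The constraint is not enforceable. ∎

## VII. Conclusion

For linear systems with unbounded inputs, we characterized the affine matrix constraints that can be enforced from every strictly safe state, whatever the relative degrees of their entries. The characterization is a resolvent inequality on a fixed subspace, and it holds exactly when a smooth barrier function exists on the whole strictly safe set. It makes enforceability decidable for polynomial constraints with a convex strictly safe set, whereas general quadratic constraints admit no algorithmic test.

The results do not guarantee bounded states or inputs, and the decision procedure relies on quantifier elimination, with no claim of efficiency. Natural next steps are to compute the critical subspace efficiently and to construct low-dimensional matrix barriers from the resolvent condition.

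## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[2] P. Ong, Y. Xu, R. M. Bena, F. Jabbari, and A. D. Ames, "Matrix control barrier functions," arXiv:2508.11795, 2025.

[3] S. G. Gessow, P. Ong, A. D. Ames, and B. T. Lopez, "High-order matrix control barrier functions: Well-posedness and feasibility via matrix relative degree," arXiv:2604.03450, 2026.

[4] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[5] J. Usevitch, "Adversarial robustness for matrix control barrier functions in sampled-data systems," arXiv:2603.18307, 2026.

[6] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*. Birkhäuser, 2008.

[7] B. Legat and R. M. Jungers, "Geometric control of algebraic systems," arXiv:2101.06990, 2021.

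[8] S. G. Gessow, A. Wu, A. D. Ames, and B. T. Lopez, "Optimal decay matrix control barrier functions: Soundness and completeness for matrix safety constraints," arXiv:2610.18675, 2026.

[9] S. S. Mousavi, M. H. Cohen, P. Mestres, and A. D. Ames, "Feasibility and explicit safety filters for control barrier functions in linear systems," arXiv:2604.04235, 2026.

[10] J. C. Willems, "Almost invariant subspaces: An approach to high gain feedback design, Part I," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[11] A. Saberi, J. Han, and A. A. Stoorvogel, "Constrained stabilization problems for linear plants," *Automatica*, vol. 38, 2002.

[12] W. P. M. H. Heemels and M. K. Camlibel, "Controllability of linear systems with input and state constraints," in *Proc. IEEE Conf. Decision and Control*, 2007.

[13] H. Brezis and A. Pazy, "Semigroups of nonlinear contractions on convex sets," *J. Funct. Anal.*, vol. 6, 1970.

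[14] W. Arendt, "Resolvent positive operators," *Proc. London Math. Soc.*, vol. 54, 1987.

[15] J.-P. Aubin, H. Frankowska, and C. Olech, "Controllability of convex processes," *SIAM J. Control Optim.*, vol. 24, 1986.

[16] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," *J. Math. Anal. Appl.*, vol. 83, 1981.

[17] L. Hörmander, *The Analysis of Linear Partial Differential Operators II*. Springer, 1983.

[18] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[19] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[20] J. W. Polderman and J. C. Willems, *Introduction to Mathematical Systems Theory: A Behavioral Approach*. Springer, 1998.

[21] D. V. Widder, *The Laplace Transform*. Princeton Univ. Press, 1941.

[22] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Anal.*, vol. 7, 1983.

[23] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

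[24] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[25] Y. V. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.
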